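\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ts}{\theta^\star}
\newcommand{\bs}{\beta^\star}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PM}{\mathsf{PM}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\ent}{ent}
\DeclareMathOperator{\clip}{clip}
\allowdisplaybreaks

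\title{\bf On the Sharp Sample Burn-in of Robust Aggregation\\ in Federated Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarially robust federated learning (FL) replaces the average of the client messages by a robust aggregation rule. Recent guarantees for regression hold for every $(f,\kappa)$-robust rule, but only after a per-client sample burn-in that grows with the dimension $d$. We determine this burn-in over \emph{all} protocols that see the clients through the rule, allowing arbitrary computation at the clients and the server. For single-index regression it is $\bs d$ samples, where $\bs$ is the information-theoretic threshold at which \emph{one client alone} can beat a random guess. Below it, any constant fraction of adversarial clients can force a data-independent transcript for $\exp(c\sqrt d)$ calls to the geometric median, coordinate-wise median, trimmed mean, or centered clipping, however large the federation is. Above it, $\mathcal O(d)$ one-bit calls to any $(f,\kappa)$-robust rule recover the model direction to any fixed accuracy. For linear regression, where $\bs=0$, the burn-in of the $(f,\kappa)$-robust class with $T$ calls is $\Theta(\kappa d/\log T)$, and we determine the error floor up to constants. The lower bounds are unconditional. They are caused by aggregation itself: an unrestricted server learns the same single-index models from $\mathcal O(1)$ samples per client.
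\end{abstract}

\section{Introduction}

Federated learning (FL) promises that many clients, each with too little data to learn, can learn together. When $f$ of the $n$ clients may be adversarial, the usual defense is to pass their messages through a robust aggregation rule. Standard choices are the geometric median \cite{CSX17}, the coordinate-wise median and trimmed mean \cite{YCRB18}, and centered clipping \cite{KHJ21}. The notion of $(f,\kappa)$-robustness \cite{AFG23} makes this design modular: an algorithm is analyzed once, and any rule with coefficient $\kappa$ can be plugged in.

Under $(G,B)$-gradient dissimilarity, such analyses need $\kappa B^2<1$ \cite{AGG23}. Toso, Anderson, Gupta, and Pinot \cite{TAGP26} derived $G$ and $B$ from the regression model and found that $B^2$ is inversely proportional to the number $\tau$ of samples per client. The restriction on $\kappa$ then turns into a \emph{sample burn-in}. This burn-in grows with the dimension and does not vanish as clients are added. In the nonlinear case, it also relies on a global Polyak--\L{}ojasiewicz (PL) condition.

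It is therefore unclear whether robust aggregation is useful in the regime that motivates FL, where there are many clients with little data each. The burn-in could be an artifact of gradient descent, removable by local steps, momentum, compression, or some better encoding of the local data. We show that no such modification removes it, and we compute it.\\

\noindent\textbf{Informal result.} Consider all protocols that make $T$ calls to an aggregation rule, on arbitrary messages. Let the adversarial fraction be any constant in $(0,1/2)$, and let $n\gtrsim\log T$. For single-index regression in $\R^d$ with $\tau=\beta d$,
\begin{align*}
\beta<\bs&:\quad\text{no protocol built on the standard rules beats a random guess, for } T\le e^{c\sqrt d};\\
\beta>\bs&:\quad T=\mathcal O(d)\text{ calls to any $(f,\kappa)$-robust rule give any fixed accuracy.}
\end{align*}
Here $\bs$ is the weak-recovery threshold of a single client. It does not depend on $n$, $f$, or $\kappa$. For linear regression with model heterogeneity $\Gamma$ and noise variance $\sigma^2$, the best guarantee valid for all $(f,\kappa)$-robust rules has
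\begin{align*}
\tau_{\textsf{burn-in}}\asymp\frac{\kappa d}{\log T},\qquad
\texttt{squared error}\asymp\frac{\kappa}{\log T}\Big(\underbrace{\Gamma}_{\text{bias}}+\underbrace{(\Gamma+\sigma^2)\,d/\tau}_{\text{finite samples}}\Big).
\end{align*}

\subsection{Contributions}

$\bullet$ We give a \emph{blinding attack} on the standard rules. Whatever the honest clients compute, the adversary sets every output exactly equal to a value chosen without the data. The attack succeeds under a condition that involves only one client's dataset (Lemma~\ref{lem:blind}).\\

\noindent$\bullet$ Our main result is the sharp burn-in $\bs d$ for every nonconstant continuous link of polynomial growth (Theorem~\ref{thm:main}). For phase retrieval it is $(1/2+\mathcal O(\sigma^2))d$, for an arbitrarily small constant adversarial fraction (Corollary~\ref{cor:even}). An unrestricted server needs only $\tau=\mathcal O(1)$ (Proposition~\ref{prop:free}).\\

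\noindent$\bullet$ For linear regression, we prove matching bounds on the burn-in and the error floor, including their dependence on the number of calls (Theorems~\ref{thm:linlow} and~\ref{thm:linup}). All our results hold for fixed local datasets that are reused across rounds.

\subsection{Notation}

The symbol $\norm{\cdot}$ is the Euclidean or operator norm, and $\mathbb S^{d-1}$ is the unit sphere of $\R^d$. For a random vector, $\Var\psi:=\E\norm{\psi-\E\psi}^2$. The orthonormal Hermite polynomials are $H_k$, differential entropy is $\ent$, and logarithms are natural. The constants $c,C>0$, also hidden in $\lesssim$ and $\asymp$, may change between lines. They are universal, except in the nonlinear setting, where they may depend on the parameters held fixed as $d\to\infty$.

\section{Problem Formulation}

\noindent\textbf{Clients and adversaries.} A fixed set of $f$ clients is adversarial, with $1\le f<n/2$. The honest set is $\cH$, and we write
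\[
h:=|\cH|=n-f,\qquad \varepsilon:=f/h\in(0,1).
\]
As usual, the adversary knows the protocol, the server's randomness, and the honest messages.\\

\noindent\textbf{Data and samples.} Given the unknown parameter $\ts$, the honest clients hold independent datasets $Z_i\sim P_{\ts}$ of $\tau$ samples each. In lower bounds, $\ts$ is drawn from a prior $\pi$. Then $\E_\theta$ refers to $P_\theta$, and $\E$ and $\Var$ refer to the mixture $P:=\int P_\theta\,d\pi(\theta)$.

\subsection{Adversarially Robust FL}

For inputs $a_1,\dots,a_n\in\R^p$ and $S\subseteq[n]$, let $\bar a_S$ be their mean over $S$ and let $V_S:=|S|^{-1}\sum_{i\in S}\norm{a_i-\bar a_S}^2$.

\begin{definition}[$(f,\kappa)$-robust rule \cite{AFG23}]\label{def:robust}
A rule is $(f,\kappa)$-robust if its output always lies in
\[
\mathcal K_\kappa(a):=\big\{m\in\R^p:\ \norm{m-\bar a_S}^2\le\kappa V_S\ \text{ for all } |S|=h\big\}.
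\]
\end{definition}

We call the following four rules \emph{standard}: the geometric median; the coordinate-wise median; the coordinate-wise trimmed mean, which drops the $f$ largest and $f$ smallest values; and one step of centered clipping, $z+\frac1n\sum_i\clip_r(a_i-z)$. Here $\clip_r$ is the projection onto the ball of radius $r$, and the server chooses $z$ and $r$. The first three rules are $(f,\kappa)$-robust with $\kappa$ depending only on $\varepsilon$ \cite{AFG23}.

To study guarantees that hold for the whole class, we also use the \emph{projected mean} $\PM_\kappa$, defined for $24\varepsilon\le\kappa\le1$. It projects the average of all inputs onto the closed convex set $\mathcal K_\kappa(a)$, which is nonempty (Appendix~\ref{app:support}). It is $(f,\kappa)$-robust by construction. We set
\[
\nu:=\varepsilon^2\ \text{ for the standard rules},\qquad \nu:=\kappa\ \text{ for }\PM_\kappa .
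\]

\begin{definition}[Aggregation protocol]\label{def:protocol}
In each of $T$ calls, the server chooses a dimension $p$, a rule, and measurable maps $\varphi_1,\dots,\varphi_n$, based on its random seed and the earlier outputs. Honest client $i$ sends $a_i=\varphi_i(Z_i)\in\R^p$, possibly using private coins. The server observes only the output of the rule. A coordinate-wise rule on $\R^p$ counts as $p$ calls. The estimate $\hat\theta$ is any function of the seed and the outputs.
\end{definition}

Computation and message length are unrestricted. The definition includes robust gradient descent with local steps, momentum, variance reduction, clipping, or compression on the local dataset. Our lower bounds also hold when each message is computed from a fresh batch of $\tau$ samples, as in \cite{TAGP26}.

\subsection{The Role of a Single Client's Signal}

A robust rule must allow a small fraction of its inputs to move its output a little. If the parameter moves the law of one client's message by less than this amount, the adversary can cancel its effect. The next definition makes this precise.

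\begin{definition}[Flatness]\label{def:flat}
The model $(\pi,(P_\theta))$ is $(q,\alpha)$-flat if every measurable map $\psi$ from datasets to a Euclidean unit ball, of any dimension, satisfies
\[
\pi\Big(\theta:\ \norm{\E_\theta\psi-\E\psi}>\sqrt{\alpha\Var\psi}+\alpha\Big)\le e^{-q}.
\]
\end{definition}

\begin{lemma}[Blinding Attack]\label{lem:blind}
Let $\delta\in(0,1)$ and $q:=\log(24T/(\varepsilon\delta))$. Consider any protocol with $T$ calls to the standard rules, or to $\PM_\kappa$. Suppose that the model is $(q,10^{-4}\nu)$-flat and that $h\ge Cq/\nu$. Then there is an attack under which, with probability at least $1-\delta$, the sequence of outputs equals a function of the server's seed alone.
\end{lemma}

\noindent\textbf{Proof sketch.} For the geometric median, let $m$ be the population geometric median of an honest message under the mixture $P$. The unit vectors pointing from $m$ to the honest messages have mean zero under $P$. By flatness, their sum has norm less than $f$ for most $\ts$. If all adversarial clients send $m$, the optimality condition then makes $m$ the exact output. Appendix~\ref{app:blind} gives the complete proof for all the rules.\\

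\noindent\textbf{Discussion of Lemma~\ref{lem:blind}.} The outputs are fixed exactly, so repeating a query or reading low-order bits reveals nothing. The number of honest clients has no upper limit. For the two medians, the attack does not even look at the honest messages.

\section{Linear Regression}\label{sec:linear}

Honest client $i$ has its own parameter $\ts_i=\ts+\Delta_i\in\R^d$ and observes
\[
Y_{i,k}=\ip{\ts_i}{X_{i,k}}+\sigma V_{i,k},\qquad k=1,\dots,\tau .
\]
The variables $\Delta_i\sim N(0,\Gamma I_d/d)$, $X_{i,k}\sim N(0,I_d)$, and $V_{i,k}\sim N(0,1)$ are independent, and $\Gamma,\sigma\ge0$. Let
\[
\cE:=\Gamma+(\Gamma+\sigma^2)\,d/\tau .
\]
Lemma~\ref{lem:linflat} and Theorem~\ref{thm:linlow} also hold for covariates uniform on $\sqrt d\,\mathbb S^{d-1}$, which are bounded and isotropic as in \cite{TAGP26}.

\begin{lemma}[Flatness]\label{lem:linflat}
For $\pi=N(0,r^2I_d/d)$ and every $q\ge2$, the model is $\big(q,\ Cq\min\{\tau/d,\ r^2/\cE\}\big)$-flat.
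\end{lemma}

\noindent\textbf{Proof sketch.} We couple many copies of one client's dataset, using mutually orthogonal designs and negatively correlated noise. Given $\ts$, each copy has law $P_{\ts}$. Once $\ts$ is averaged out, the copies are independent given the designs. Hence $\E_\theta\psi$ fluctuates no more than an average of about $\max\{d/\tau,\cE/r^2\}$ independent vectors. The details are in Appendix~\ref{app:linear}.

\begin{theorem}[Lower Bound]\label{thm:linlow}
Let $q:=\log(24T/(\varepsilon\delta))$, $h\ge Cq/\nu$, and $\ts\sim N(0,r^2I_d/d)$. Suppose that
\[
\tau\le c\,\nu d/q\qquad\text{or}\qquad r^2\le c\,\nu\cE/q .
\]
Then every protocol with $T$ calls to the standard rules, or to $\PM_\kappa$, admits an attack under which $\norm{\hat\theta-\ts}^2\ge r^2/8$ with probability at least $1-\delta-e^{-d/2}$.
\end{theorem}

\noindent\textbf{Discussion of Theorem~\ref{thm:linlow}.} In the first case $r$ is arbitrary. Below the burn-in, the worst-case error is therefore unbounded, even for identical clients with noiseless labels. An unrestricted server solves that instance with $\tau=1$ once $n-2f\ge d$, since any vector that fits $n-f$ reported samples fits $d$ honest ones.

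\begin{theorem}[Convergence Bound]\label{thm:linup}
Let $k\in\{1,\dots,d\}$ and $J\ge1$. Suppose that $\tau\ge C\kappa d/k$ and $h\ge C(d^4+d^2/\kappa)/\delta$. There is a protocol with at most $J\lceil d/k\rceil5^k$ scalar calls such that, with probability at least $1-\delta$, for every $(f,\kappa)$-robust rule and every attack,
\[
\norm{\hat\theta-\ts}^2\le2^{-J}\norm{\ts}^2+C\kappa\cE/k .
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:linear}.\\

\noindent\textbf{Key Takeaway.} Let $\delta=1/10$, $24\varepsilon\le\kappa\le1$, and $(5dJ/\varepsilon)^2\le T\le e^d$, with $h$ as in Theorem~\ref{thm:linup}. Taking $k=\lfloor\log_5(T/(dJ))\rfloor$ gives $k\asymp q\asymp\log T$, so the two theorems match. For the $(f,\kappa)$-robust class, the burn-in is $\Theta(\kappa d/\log T)$ and the error floor is $\Theta(\kappa\cE/\log T)$. The burn-in of \cite{TAGP26} is at least of order $d^2$, because isotropy forces their covariate bound to be at least $\sqrt d$. One factor of $d$ is thus intrinsic, and removing it takes exponentially many calls.

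\section{Nonlinear Regression}\label{sec:nonlinear}

In the linear model, the burn-in shrinks with the adversarial fraction. The nonlinear bound of \cite{TAGP26} has the same feature under the PL condition. Without that condition the behavior changes, already for identical clients. Let $\ts\in\mathbb S^{d-1}$, let $\pi$ be uniform on the sphere, and let
\[
Y_{i,k}=g(\ip{\ts}{X_{i,k}})+\sigma V_{i,k},\qquad k=1,\dots,\tau,
\]
with the same Gaussian covariates and noise as before.

\begin{assumption}\label{ass:link}
The known link $g:\R\to\R$ is continuous, nonconstant, and of at most polynomial growth, and $\sigma>0$. Neither depends on $d$.
\end{assumption}

This assumption is in force in all nonlinear statements. Let $G$ and $G_x$ be jointly Gaussian standard variables with correlation $\sqrt x$. Let $Y=g(G)+\sigma V$ with independent noise $V\sim N(0,1)$, and let $I(x)$ be the mutual information between $Y$ and $G_x$. Define
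\begin{equation}\label{eq:beta}
\bs:=\inf_{0<x<1}\frac{-x-\log(1-x)}{2I(x)},\qquad
\lambda_k:=\E\big[\E[H_k(G)\mid Y]^2\big]\in[0,1].
\end{equation}
The number $\bs$ is the weak-recovery threshold given by the replica formula of \cite{BKM19}. We need a quantitative description of the two phases. Write $\mu_Z$ for the posterior of $\ts$ given \emph{one} client's dataset $Z$.

\begin{lemma}[Single-Client Overlap]\label{lem:overlap}
Let $\tau=\lfloor\beta d\rfloor$ with $\beta>0$ fixed, and let $d\to\infty$.
\begin{itemize}
\item[(a)] If $\beta<\bs$, there is $c_0>0$ such that $M:=\int e^{c_0d\ip{\ts}{w}^2}d\mu_Z(w)$ is bounded in probability.
\item[(b)] If $\beta>\bs$, there is $\rho\in(0,1)$ such that a draw $\theta'\sim\mu_Z$ satisfies $|\ip{\theta'}{\ts}|>\rho$ with probability tending to one.
\end{itemize}
\end{lemma}

\begin{lemma}[Flatness]\label{lem:nlflat}
Let $\tau=\lfloor\beta d\rfloor$ with $0<\beta<\bs$. For every $\alpha>0$ there is $c_1>0$ such that the model is $(c_1\sqrt d,\alpha)$-flat for all large $d$.
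\end{lemma}

\noindent\textbf{Proof sketch.} Below $\bs$, the replica formula and a hold-out test show that constant overlaps have exponentially small posterior mass. A local second-moment bound improves the overlap to $\mathcal O(d^{-1/2})$. Hypercontractivity on the sphere then shows that no bounded statistic can respond to a set of parameters of measure larger than $e^{-c_1\sqrt d}$. Appendix~\ref{app:nonlinear} contains the proofs of all the results in this section.

\begin{theorem}[Sharp Burn-in]\label{thm:main}
Fix $\beta,\kappa_0>0$ and $\varepsilon_0,\delta,\zeta\in(0,1)$, and let $\tau=\lfloor\beta d\rfloor$. There are $c,C>0$ such that the following hold for all large $d$, with estimates $\hat\theta\in\mathbb S^{d-1}$.
\begin{itemize}
\item[(a)] Let $\beta<\bs$, $\varepsilon\ge\varepsilon_0$, $T\le e^{c\sqrt d}$, and $n\ge C\log(2T)$. Every protocol with $T$ calls to the standard rules, or to $\PM_\kappa$, admits an attack under which, for $\ts\sim\pi$,
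\[
\E\ip{\hat\theta}{\ts}^2\le 1/d+\delta .
\]
\item[(b)] Let $\beta>\bs$ and $n\ge C\log d$. There is a nonadaptive protocol with $T\le Cd$ calls on one-bit messages such that
\[
\PP\big(\ip{\hat\theta}{\ts}^2\ge1-\zeta^2\big)\ge1-\delta
\]
for every $\ts$, every $(f,\kappa)$-robust rule with $\kappa\le\kappa_0$, and every attack.
\item[(c)] If $\lambda_2>0$, the guarantee in (b) holds for every $\beta>0$ with $T\le e^{C\sqrt d}$ and $n\ge C\sqrt d$. Hence the exponent $\sqrt d$ in (a) cannot be improved for such links.
\end{itemize}
\end{theorem}

\noindent\textbf{Discussion of Theorem~\ref{thm:main}.} Robust aggregation can amplify a weak estimate that each client already has into an accurate one, but it cannot create that estimate. The threshold is the same for an adversarial fraction of $0.1\%$ and of $49\%$. It is also the same for $C\log d$ clients and for arbitrarily many.

\begin{corollary}[Even Links]\label{cor:even}
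If $g$ is even, then $\bs\ge1/2$. For phase retrieval, $g(z)=z^2$,
\[
1/2\le\bs\le1/2+\sigma^2/4 .
\]
\end{corollary}

This is consistent with \cite{TAGP26}. For a smooth even link, the origin is a nonoptimal stationary point of the population loss, so the PL condition fails. The last result shows that the burn-in comes from Definition~\ref{def:protocol}, and not from the presence of adversaries alone.

\begin{proposition}[Unrestricted Server]\label{prop:free}
Fix $\varepsilon_1,\delta,\zeta\in(0,1)$. There are constants $\tau$ and $C$, independent of $d$, with the following property. If $\varepsilon\le\varepsilon_1$ and $n\ge Cd$, a server that reads the $\tau$ samples reported by each client achieves $\ip{\hat\theta}{\ts}^2\ge1-\zeta^2$ with probability at least $1-\delta$, under every attack.
\end{proposition}

\section{Related Work}

\noindent\textbf{Limits of Byzantine-robust learning.} The lower bounds of \cite{AGG23} come from heterogeneity, and those of \cite{KHJ21} come from ignoring the history of each client. Neither grows with the dimension. As one-shot mean estimators, medians are known to have error of order $\varepsilon\sqrt d$ \cite{LRV16,DKK16}. The attacks in \cite{EGR18,BBG19} exploit similar slack in gradient aggregation, and \cite{YCRB19} studies attacks near saddle points. These attacks concern particular messages, whereas Lemma~\ref{lem:blind} covers all messages and their adaptive use. Spectral filters avoid the factor $\sqrt d$ \cite{DKK16,ZWP23}, through a guarantee stronger than Definition~\ref{def:robust}.\\

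\noindent\textbf{Statistical queries.} Answering every query from a reference distribution is the classical method for statistical query (SQ) lower bounds \cite{Kea98,FGR17}. A related simulation is known for low-precision gradient descent \cite{AKM21}. Lemma~\ref{lem:blind} shows that adversarial clients can carry out this method inside actual aggregation rules, for unbounded vector messages. The SQ bounds for single-index models in \cite{DPLB24,JKMS25} concern queries on one sample. Our queries act on $\tau\asymp d$ samples jointly, and such queries can be much stronger \cite{FG17}. We are not aware of an earlier sharp threshold for them in these models.\\

\noindent\textbf{Weak recovery.} The formula behind \eqref{eq:beta} is due to \cite{BKM19}. The second-moment approach, the spectral threshold $1/(2\lambda_2)$, and the value $1/2$ for phase retrieval appear in \cite{MM19}. The coefficients $\lambda_k$ are the squares of those in \cite{DPLB24}. Overlaps of order $d^{-1/2}$ up to the threshold were established for spiked matrices in \cite{EKJ20}. The use of hypercontractivity to control spherical averaging operators follows \cite{KR11}. Our contribution is to show that this one-machine threshold governs a federation of any size.

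\section{Conclusions and Future Work}

We determined how much data each client needs when the server learns through robust aggregation. For single-index regression, each client must cross its own weak-recovery threshold, and this is sufficient. For linear regression, the $(f,\kappa)$-robust class requires order $\kappa d/\log T$ samples per client. Avoiding these costs requires a different rule at the server and a guarantee beyond $(f,\kappa)$-robustness.

Several questions remain. We do not give attacks on Krum or on nearest neighbor mixing. For those rules, our bounds limit only the analyses that rely on Definition~\ref{def:robust} alone. For the standard rules in the linear model, the lower bound has $\varepsilon^2$ in place of $\kappa$, so it matches Theorem~\ref{thm:linup} only for constant $\varepsilon$. Finally, we make no running-time claim for the attacks or for the nonlinear protocols. Computationally bounded clients may face a larger burn-in.

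\begin{thebibliography}{XXXXXX}\small
\bibitem[AFG+23]{AFG23} Y.~Allouah, S.~Farhadkhani, R.~Guerraoui, N.~Gupta, R.~Pinot, and J.~Stephan. Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity. \emph{AISTATS}, 2023.
\bibitem[AGG+23]{AGG23} Y.~Allouah, R.~Guerraoui, N.~Gupta, R.~Pinot, and G.~Rizk. Robust distributed learning: Tight error bounds and breakdown point under data heterogeneity. \emph{NeurIPS}, 2023.
\bibitem[AKM+21]{AKM21} E.~Abbe, P.~Kamath, E.~Malach, C.~Sandon, and N.~Srebro. On the power of differentiable learning versus PAC and SQ learning. \emph{NeurIPS}, 2021.
\bibitem[BBG19]{BBG19} G.~Baruch, M.~Baruch, and Y.~Goldberg. A little is enough: Circumventing defenses for distributed learning. \emph{NeurIPS}, 2019.
\bibitem[Bec92]{Bec92} W.~Beckner. Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. \emph{PNAS}, 1992.
\bibitem[BEHW89]{BEHW89} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM}, 1989.
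\bibitem[BKM+19]{BKM19} J.~Barbier, F.~Krzakala, N.~Macris, L.~Miolane, and L.~Zdeborov\'a. Optimal errors and phase transitions in high-dimensional generalized linear models. \emph{PNAS}, 2019. arXiv:1708.03395.
\bibitem[CSX17]{CSX17} Y.~Chen, L.~Su, and J.~Xu. Distributed statistical machine learning in adversarial settings: Byzantine gradient descent. \emph{POMACS}, 2017.
\bibitem[DKK+16]{DKK16} I.~Diakonikolas, G.~Kamath, D.~Kane, J.~Li, A.~Moitra, and A.~Stewart. Robust estimators in high dimensions without the computational intractability. \emph{FOCS}, 2016.
\bibitem[DPLB24]{DPLB24} A.~Damian, L.~Pillaud-Vivien, J.~D.~Lee, and J.~Bruna. Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529, 2024.
\bibitem[EGR18]{EGR18} E.~M.~El Mhamdi, R.~Guerraoui, and S.~Rouault. The hidden vulnerability of distributed learning in Byzantium. \emph{ICML}, 2018.
\bibitem[EKJ20]{EKJ20} A.~El Alaoui, F.~Krzakala, and M.~I.~Jordan. Fundamental limits of detection in the spiked Wigner model. \emph{Ann. Statist.}, 2020.
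\bibitem[FG17]{FG17} V.~Feldman and B.~Ghazi. On the power of learning from $k$-wise queries. \emph{ITCS}, 2017.
\bibitem[FGR+17]{FGR17} V.~Feldman, E.~Grigorescu, L.~Reyzin, S.~Vempala, and Y.~Xiao. Statistical algorithms and a lower bound for detecting planted cliques. \emph{J. ACM}, 2017.
\bibitem[JKMS25]{JKMS25} N.~Joshi, H.~Koubbi, T.~Misiakiewicz, and N.~Srebro. Learning single-index models via harmonic decomposition. arXiv:2506.09887, 2025.
\bibitem[Kea98]{Kea98} M.~Kearns. Efficient noise-tolerant learning from statistical queries. \emph{J. ACM}, 1998.
\bibitem[KHJ21]{KHJ21} S.~P.~Karimireddy, L.~He, and M.~Jaggi. Learning from history for Byzantine robust optimization. \emph{ICML}, 2021.
\bibitem[KR11]{KR11} B.~Klartag and O.~Regev. Quantum one-way communication can be exponentially stronger than classical communication. \emph{STOC}, 2011.
\bibitem[LRV16]{LRV16} K.~Lai, A.~Rao, and S.~Vempala. Agnostic estimation of mean and covariance. \emph{FOCS}, 2016.
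\bibitem[MM19]{MM19} M.~Mondelli and A.~Montanari. Fundamental limits of weak recovery with applications to phase retrieval. \emph{Found. Comput. Math.}, 2019.
\bibitem[Pin94]{Pin94} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 1994.
\bibitem[PW16]{PW16} Y.~Polyanskiy and Y.~Wu. Wasserstein continuity of entropy and outer bounds for interference channels. \emph{IEEE Trans. Inf. Theory}, 2016. arXiv:1504.04419.
\bibitem[TAGP26]{TAGP26} L.~F.~Toso, J.~Anderson, N.~Gupta, and R.~Pinot. On the gradient heterogeneity dynamics of adversarially robust federated regression. arXiv:2609.25705, 2026.
\bibitem[YCRB18]{YCRB18} D.~Yin, Y.~Chen, K.~Ramchandran, and P.~Bartlett. Byzantine-robust distributed learning: Towards optimal statistical rates. \emph{ICML}, 2018.
\bibitem[YCRB19]{YCRB19} D.~Yin, Y.~Chen, K.~Ramchandran, and P.~Bartlett. Defending against saddle point attack in Byzantine-robust distributed learning. \emph{ICML}, 2019.
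\bibitem[ZWP+23]{ZWP23} B.~Zhu, L.~Wang, Q.~Pang, S.~Wang, J.~Jiao, D.~Song, and M.~I.~Jordan. Byzantine-robust federated learning with optimal statistical rates. \emph{AISTATS}, 2023.
\end{thebibliography}

\newpage
\appendix

\section{Appendix Roadmap}

Appendix~\ref{app:blind} collects three supporting facts and constructs the blinding attack. Appendix~\ref{app:linear} proves the results on linear regression. Appendix~\ref{app:nonlinear} treats nonlinear regression. It first analyzes one client's posterior, then deduces flatness, and then proves both sides of the threshold.

\section{The Blinding Attack}\label{app:blind}

\subsection{Supporting Inequalities}\label{app:support}

\noindent\textbf{Vector Bernstein} \cite[Theorem 3.4]{Pin94}. Let $W_i$ be independent centered vectors in a Euclidean space with $\norm{W_i}\le2$ and $\sum_i\E\norm{W_i}^2\le v$. Then, for $t>0$ and $q\ge2$,
\begin{equation}\label{eq:bern}
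\PP\Big(\Big\|\sum_iW_i\Big\|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2v+4t/3}\Big),\qquad
\Big(\E\Big\|\sum_iW_i\Big\|^q\Big)^{1/q}\lesssim\sqrt{qv}+q .
\end{equation}
The second bound follows by integrating the first.\\

\noindent\textbf{Spherical coordinates.} Let $R$ be one coordinate of a uniform point of $\mathbb S^{d-1}$. The even moments of $\sqrt dR$ are at most those of $N(0,1)$. Hence
\begin{equation}\label{eq:sphere}
\E e^{tdR^2}\le(1-2t)^{-1/2},\qquad0\le t<1/2 .
\end{equation}

\noindent\textbf{Existence of robust outputs.} Let $S_0$ minimize $V_S$ over $|S|=h$. For any such $S$, the intersection $S\cap S_0$ contains at least a $1-\varepsilon$ fraction of each set. Cauchy--Schwarz gives $\norm{\bar a_{S\cap S_0}-\bar a_S}^2\le\frac{\varepsilon}{1-\varepsilon}V_S$, and likewise for $S_0$. Therefore
\begin{equation}\label{eq:exist}
\bar a_{S_0}\in\mathcal K_\kappa(a)\qquad\text{whenever }\kappa\ge4\varepsilon/(1-\varepsilon).
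\end{equation}
In particular, $\PM_\kappa$ is well defined.

\subsection{Steering One Call}

Fix maps $\varphi_i$ that are chosen independently of the data. Let $Q$ be the law of $\varphi_I(Z)$, where $I$ is uniform on $\cH$ and $Z\sim P$. Set $s:=\varepsilon/8$ for the standard rules and $s:=\kappa/48$ for $\PM_\kappa$. A \emph{test} is a map $\psi$ from messages to a Euclidean unit ball. It \emph{passes} if
\[
\Big\|\frac1h\sum_{i\in\cH}\psi(a_i)-\E_Q\psi\Big\|\le2s .
\]
For each rule, we construct from $Q$ a \emph{null output} $m$ and at most $8/\varepsilon$ tests. Whenever the tests pass, the adversary can make the output equal to $m$.\\

\noindent\textbf{Geometric and scalar medians.} Let $m$ minimize the convex coercive function $\E_Q[\norm{a-m}-\norm a]$. Put $\psi(a):=(a-m)/\norm{a-m}$ for $a\ne m$. By first-order optimality, $\psi(m)$ can be chosen in the unit ball so that $\E_Q\psi=0$. For all $a$ and $x$,
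\[
\norm{a-x}\ge\ip{\psi(a)}{a-x}=\norm{a-m}-\ip{\psi(a)}{x-m}.
\]
All adversarial clients send $m$. If $\psi$ passes, then for every $x\neq m$,
\[
\sum_{i=1}^n\big(\norm{a_i-x}-\norm{a_i-m}\big)\ge(f-2sh)\norm{x-m}>0 .
\]
So $m$ is the unique geometric median. The case $p=1$ covers each coordinate of the coordinate-wise median.\\

\noindent\textbf{Scalar trimmed mean.} Let $F$ be the distribution function of $Q$, and let $\hat F$ be the empirical distribution function of the honest messages. Put $N:=\lceil4/\varepsilon\rceil$. The tests are the indicators of the open and closed half-lines ending at $F^{-1}(j/N)$, for $1\le j<N$. If they pass, monotonicity gives $\sup|\hat F-F|\le2s+1/N\le\varepsilon/2$. Thus
\[
\hat F^{-1}(x)\le F^{-1}(x+\varepsilon/2)\le\hat F^{-1}(x+\varepsilon),\qquad0<x<1-\varepsilon .
\]
Averaging over $x$ shows that
\[
m:=\frac1{1-\varepsilon}\int_{\varepsilon/2}^{1-\varepsilon/2}F^{-1}(x)\,dx
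\]
lies between the mean of the $h-f$ smallest honest messages and the mean of the $h-f$ largest. Let all adversarial clients send a common value $b$. The trimmed mean is continuous in $b$, and it equals these two means for very small and very large $b$. Some $b$ therefore produces $m$.\\

\noindent\textbf{Centered clipping.} Take $\psi(a):=\clip_r(a-z)/r$ and $m:=z+(hr/n)\E_Q\psi$. The adversarial clients send $z-(r/f)\sum_{i\in\cH}(\psi(a_i)-\E_Q\psi)$. If $\psi$ passes, this point is within distance $r$ of $z$. It is then not clipped, and the output is $m$.\\

\noindent\textbf{Projected mean.} Let $\eta:=\kappa/6$, so that $2s=\eta/4$ and $\varepsilon\le\eta/4$. Let $(m,r)\in\R^{p+1}$ minimize the convex coercive function
\[
\E_Q\Big[\sqrt{\norm{a-m}^2+r^2}-\norm a\Big]-(1-\eta)r .
\]
Clearly $r\ge0$. Let $\psi(a)=(x(a),w(a))$ be the unit vector in the direction of $(a-m,r)$. By first-order optimality, with a suitable value in the unit ball where $(a-m,r)=0$,
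\begin{equation}\label{eq:pm}
\E_Q\psi=(0,\,1-\eta).
\end{equation}
For every $a$, including when $r=0$, we have
\[
0\le w(a)\le1,\qquad w(a)(a-m)=r\,x(a),\qquad2r^2(1-w(a))\le\norm{a-m}^2 .
\]
The last inequality uses $1-(1+t)^{-1/2}\le t/2$.

Suppose that $\psi$ passes. We claim that $m\in\mathcal K_\kappa(a)$, whatever the adversarial inputs are. Write $(x_i,w_i):=\psi(a_i)$ for honest $i$, and $(x_i,w_i):=0$ otherwise. A set $S$ of size $h$ omits at most $f$ honest clients and contains at most $f$ adversarial ones. Hence
\[
\Big\|\frac1h\sum_{i\in S}x_i\Big\|\le\frac\eta2,\qquad
\frac1h\sum_{i\in S}(1-w_i)\le\frac{3\eta}2,\qquad
\frac1h\sum_{i\in S\cap\cH}(1-w_i)\ge\frac\eta2 .
\]
Let $D^2:=\frac1h\sum_{i\in S}\norm{a_i-m}^2$. The third bound gives $D^2\ge\eta r^2$. By the first two bounds and Cauchy--Schwarz,
\[
\norm{\bar a_S-m}=\Big\|\frac rh\sum_{i\in S}x_i+\frac1h\sum_{i\in S}(1-w_i)(a_i-m)\Big\|
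\le\frac{r\eta}2+\sqrt{\frac{3\eta}2}\,D\le\sqrt{3\eta}\,D .
\]
Since $D^2=V_S+\norm{\bar a_S-m}^2$ and $3\eta\le1/2$, we get $\norm{\bar a_S-m}^2\le6\eta V_S=\kappa V_S$. This proves the claim. The adversary chooses its inputs so that the average of all $n$ inputs is $m$. The output is then $m$.

\subsection{Proof of Lemma~\ref{lem:blind}}

We first show that each test fails with probability at most $3e^{-q}$. Let $\bar\psi(Z):=\frac1h\sum_{i\in\cH}\psi(\varphi_i(Z))$, averaged over the private coins. Then $\E\bar\psi=\E_Q\psi$, and Jensen's inequality gives $\Var\bar\psi\le\Var_Q\psi$. This variance is at most $1$. For $\PM_\kappa$, it is at most $2\eta\le\kappa$ by \eqref{eq:pm}. In both cases, flatness gives
\[
\norm{\E_{\ts}\bar\psi-\E_Q\psi}\le s
\]
with probability at least $1-e^{-q}$.

Fix such a $\ts$. The vectors $\psi(a_i)$, $i\in\cH$, are now independent, and their average has mean $\E_{\ts}\bar\psi$. Their average variance is at most $1$. For $\PM_\kappa$, it is at most $2(\eta+s)\le\kappa$, because $\norm{\psi-(0,1)}^2\le2(1-w)$. By \eqref{eq:bern}, their average deviates from its mean by more than $s$ with probability at most $2e^{-c\nu h}\le2e^{-q}$.

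Now fix the server's seed. Run the protocol without data, answering each call by its null output. This defines $T$ calls, a null transcript, and at most $8T/\varepsilon$ tests, all independent of the data. All these tests pass with probability at least $1-24Te^{-q}/\varepsilon=1-\delta$. On this event, induction over the calls shows that the adversary can reproduce the null transcript in the real execution.

The union bound does not use the joint law of the data across calls. It therefore covers both reused datasets and fresh batches. \qed

\section{Linear Regression}\label{app:linear}

\subsection{Proof of Lemma~\ref{lem:linflat}}

Write one dataset as $(X,Y)\in\R^{\tau\times d}\times\R^\tau$, and let $A:=XX^\top/d$. Given $X$ and $\ts=\theta$,
\[
Y\sim N(X\theta,B),\qquad B:=\Gamma A+\sigma^2I_\tau .
\]
We use only that the law of $X$ is invariant under right multiplication by orthogonal matrices, and the standard bound $\E\norm A\lesssim\max\{1,\tau/d\}$. Both hold for Gaussian and for spherical covariates.\\

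\noindent\textbf{Orthogonal designs.} Let $N:=\max\{1,\lfloor d/\tau\rfloor\}$. If $N=1$, set $X_1:=X$. Otherwise, take disjoint blocks $U_1,\dots,U_N$ of $\tau$ rows from an independent Haar orthogonal matrix, and set $X_j:=(dA)^{1/2}U_j$. Each $X_j$ has the law of $X$. Moreover, $X_jX_j^\top=dA$ and $X_jX_l^\top=0$ for $j\ne l$. Let $\mathcal D:=(X_1,\dots,X_N)$, drawn independently of $\theta\sim\pi$.\\

\noindent\textbf{Negatively correlated noise.} Let $K:=1+\lfloor(\Gamma+\sigma^2/\norm A)/r^2\rfloor$, so that $(K-1)r^2A\preceq B$. Given $\mathcal D$, draw centered jointly Gaussian vectors $\xi_{j,1},\dots,\xi_{j,K}$, independently over $j$ and independently of $\theta$. Each has covariance $B$, and each pair has cross-covariance $-r^2A$. This is a valid covariance: it is orthogonally equivalent to a block-diagonal matrix with blocks $B+r^2A$ and $B-(K-1)r^2A$, both positive semidefinite.

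Set $Y_{j,k}:=X_j\theta+\xi_{j,k}$. These vectors have two properties.
\begin{itemize}
\item[(i)] Given $(\mathcal D,\theta)$, each $Y_{j,k}$ has law $N(X_j\theta,B)$.
\item[(ii)] Given $\mathcal D$ alone, they are independent. Indeed, they are jointly Gaussian, with cross-covariance $r^2A-r^2A=0$ for the same $j$, and $r^2X_jX_l^\top/d=0$ for $j\ne l$.
\end{itemize}

\noindent\textbf{Moment bound.} Let $\tilde\psi(X,Y):=\psi(X,Y)-\E[\psi\mid X]$ and $S:=(NK)^{-1}\sum_{j,k}\tilde\psi(X_j,Y_{j,k})$. By (i), $\E[S\mid\theta]=\E_\theta\psi-\E\psi$. By (ii), given $\mathcal D$, the summands are independent and centered, and they have norm at most $2$. Their average conditional variance $\bar v$ satisfies $\E\bar v\le\Var\psi$.

Since $\theta$ and $\mathcal D$ are independent, the Minkowski and Jensen inequalities give the first step below. The other steps use \eqref{eq:bern} and Cauchy--Schwarz. With $\omega:=\E[1/(NK)]$,
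\[
\norm{\E_\theta\psi-\E\psi}_{L^q(\pi)}
\le\E\Big[\E\big[\norm S^q\mid\mathcal D\big]^{1/q}\Big]
\lesssim\E\Big[\sqrt{\frac{q\bar v}{NK}}+\frac q{NK}\Big]
\le\sqrt{q\omega\Var\psi}+q\omega .
\]
We have $1/N\le2\min\{1,\tau/d\}$ and $1/K\le\min\{1,\,r^2/\Gamma,\,r^2\norm A/\sigma^2\}$. Therefore
\[
\omega\lesssim\min\Big\{\frac\tau d,\ \frac{r^2}\Gamma,\ \frac{r^2\tau}{\Gamma d},\ \frac{r^2\tau}{\sigma^2d}\Big\}\lesssim\min\Big\{\frac\tau d,\ \frac{r^2}{\cE}\Big\}.
\]
By Markov's inequality, a nonnegative variable exceeds $e$ times its $L^q$ norm with probability at most $e^{-q}$. This proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:linlow}}

For $c$ small enough, either hypothesis makes the model $(q,10^{-4}\nu)$-flat by Lemma~\ref{lem:linflat}. By Lemma~\ref{lem:blind}, with probability at least $1-\delta$, the estimate equals a variable $\tilde\theta$ that is independent of $\ts$. Among balls of a given radius, the centered one has the largest Gaussian measure. Thus
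\[
\PP\big(\norm{\tilde\theta-\ts}^2<r^2/8\big)\le\PP(\chi^2_d<d/8)\le(e^{7/8}/8)^{d/2}\le e^{-d/2}.
\]
A union bound completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:linup}}

Let $\hat L_i(\theta):=\frac1{2\tau}\norm{Y_i-X_i\theta}^2$ and $x:=\theta-\ts$. Then
\[
\nabla\hat L_i(\theta)=x+\tau^{-1/2}M_ix+(\cE/d)^{1/2}u_i,
\]
where $M_i:=\sqrt\tau\,(X_i^\top X_i/\tau-I_d)$ and $u_i:=(d/\cE)^{1/2}\nabla\hat L_i(\ts)$. If $\cE=0$, set $u_i:=0$. Both variables are centered. For $\norm U_F=\norm v=1$, a direct computation gives
\[
\E\ip U{M_i}^2\le2,\qquad
\E\ip v{u_i}^2=\frac{\Gamma\,(1+(d+1)/\tau)+\sigma^2d/\tau}{\cE}\le2 .
\]
View $M_i$ as a vector in $\R^{d^2}$. The coordinates of $M_i$ and $u_i$ are Gaussian polynomials of degree at most three, so their fourth moments are $\mathcal O(1)$. The empirical second-moment matrices over $\cH$ therefore have expected squared Frobenius error $\mathcal O(d^4/h)$. The empirical means have expected squared norm $\mathcal O(d^2/h)$.

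By Markov's inequality, with probability at least $1-\delta$, both second-moment matrices have norm at most $3$ and both means have squared norm at most $\kappa$. Work on this event. For \emph{every} $\theta$ and unit $v$, Definition~\ref{def:robust} shows that a call on the scalars $\ip v{\nabla\hat L_i(\theta)}$ returns a value $y_v$ with
\[
|y_v-\ip vx|\le\gamma,\qquad\gamma^2:=C\kappa\big(\norm x^2/\tau+\cE/d\big).
\]

Split the coordinates into $\lceil d/k\rceil$ blocks of size at most $k$. In each block, query every $v$ in a $1/2$-net of the unit sphere, of size at most $5^k$. Choose that block of $\hat x$ to minimize $\max_v|y_v-\ip v{\hat x}|$. Then $|\ip v{\hat x-x}|\le2\gamma$ on the net, so the error in the block has norm at most $4\gamma$. The update $\theta^+:=\theta-\hat x$ satisfies
\[
\norm{\theta^+-\ts}^2\le16\lceil d/k\rceil\gamma^2\le\tfrac12\norm{\theta-\ts}^2+C\kappa\cE/k,
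\]
where we used $\tau\ge C\kappa d/k$. Iterating $J$ times from $\theta=0$ proves the theorem. \qed

\section{Nonlinear Regression}\label{app:nonlinear}

\subsection{Regression Model and Likelihood Ratios}\label{app:lr}

Let $p(y\mid z)$ be the density of $g(z)+\sigma V$, and let $p(y)$ be the density of $Y$. Let $P_\varnothing$ be the law of a dataset whose labels are i.i.d.\ with density $p$ and independent of the covariates. Define
\[
L_w(Z):=\prod_{k=1}^\tau\frac{p(Y_k\mid\ip w{X_k})}{p(Y_k)},\qquad L:=\int L_w\,d\pi(w)=\frac{dP}{dP_\varnothing}.
\]
Thus $d\mu_Z(w)=L_w\,d\pi(w)/L$. The Hermite coefficients of the bounded function $z\mapsto p(y\mid z)/p(y)$ are $\phi_k(y):=\E[H_k(G)\mid Y=y]$. Consequently, for $R=\ip\theta w\in(-1,1)$,
\begin{equation}\label{eq:second}
\E_\theta L_w=\E_\varnothing[L_\theta L_w]=\Lambda(R)^\tau,\qquad\Lambda(R):=1+\sum_{k\ge1}\lambda_kR^k\ge0 .
\end{equation}

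We also need a bounded score. Let $t(y):=\tanh y-\E\tanh Y$ and $u(z):=\E[t(Y)\mid G=z]$. Both are bounded by $2$ in absolute value. The function $u$ is centered. It is nonconstant because $b\mapsto\E\tanh(b+\sigma V)$ is strictly increasing. Let $u_k$ be its Hermite coefficients. The \emph{score} of a unit vector $w$ on a sample $(X,Y)$ is $t(Y)u(\ip wX)$. Its mean is zero under $P_\varnothing$. Under $P_\theta$, its mean is $\mathsf S(\ip\theta w)$, where
\[
\mathsf S(R):=\sum_{k\ge1}u_k^2R^k .
\]
The function $\mathsf S$ is continuous on $[-1,1]$ and positive on $(0,1]$, and $\mathsf S(R)\le|R|\,\mathsf S(1)$.

\begin{lemma}\label{lem:kl}
For $\tau=\lfloor\beta d\rfloor$,
\[
\frac1d\KL(P\|P_\varnothing)\longrightarrow\Phi(\beta):=\sup_{0\le x<1}\Big[\beta I(x)+\frac{x+\log(1-x)}2\Big].
\]
Moreover, $\Phi(\beta)=0$ for $\beta\le\bs$, and $\Phi(\beta)>0$ for $\beta>\bs$.
\end{lemma}

\begin{proof}
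Let $\mathbf X$ and $\mathbf Y$ be the design and the label vector. Let $\mathbf Y'$ be the label vector when the prior is $N(0,I_d/d)$ instead of $\pi$. We apply \cite[Theorem~1]{BKM19}. It covers i.i.d.\ priors with a finite third moment, Gaussian designs, almost everywhere continuous links whose outputs have a bounded moment of order greater than two, and additive Gaussian noise. For the Gaussian prior, it states that
\[
-\frac1d\ent(\mathbf Y'\mid\mathbf X)\longrightarrow\sup_{x\in[0,1]}\inf_{r\ge0}\Big[\frac{r-\log(1+r)}2-\frac{rx}2-\beta\ent(Y\mid G_x)\Big].
\]
The infimum of the first two terms over $r$ is $(x+\log(1-x))/2$.

To pass to the sphere, we use \cite[Corollary~4]{PW16}. It concerns two random vectors in $\R^\tau$ with second moments at most $\tau b$. After independent $N(0,\sigma^2I_\tau)$ noise is added, their entropies differ by at most $7\sigma^{-2}\sqrt{\tau(\sigma^2+b)}$ times their Wasserstein distance $W_2$. Couple the Gaussian parameter as $\varrho\,\ts$, with an independent radius $\varrho$ satisfying $d\varrho^2\sim\chi_d^2$. Apply the bound conditionally on $\mathbf X$, and then use Cauchy--Schwarz. This gives
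\[
|\ent(\mathbf Y\mid\mathbf X)-\ent(\mathbf Y'\mid\mathbf X)|\le C\tau\big(\E(g(\varrho G)-g(G))^2\big)^{1/2}=o(d),
\]
because $\varrho\to1$ and $g$ is continuous with polynomial growth.

Finally, $\KL(P\|P_\varnothing)=\tau\ent(Y)-\ent(\mathbf Y\mid\mathbf X)$, which yields the limit. The last claim follows from \eqref{eq:beta}.
\end{proof}

\begin{lemma}\label{lem:local}
If $\lambda_1>0$, then $\bs=0$. In all cases, $\bs\lambda_2\le1/2$.
\end{lemma}

\begin{proof}
Since $Y$ is not independent of $G$, there is a smallest $j\ge1$ with $\lambda_j>0$. The density of $(Y,G_x)$ with respect to the product of its marginals is $1+\xi_x$, where
\[
\xi_x(y,z)=\sum_{k\ge j}x^{k/2}\phi_k(y)H_k(z).
\]
Under the product law, $x^{-j/2}\xi_x\to\phi_jH_j$ in $L^2$ as $x\to0$, and $I(x)=\E[(1+\xi_x)\log(1+\xi_x)-\xi_x]$. The integrand is nonnegative and is asymptotic to $\xi_x^2/2$ near zero. Fatou's lemma gives $\liminf_{x\to0}I(x)/x^j\ge\lambda_j/2$.

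Letting $x\to0$ in \eqref{eq:beta} gives $\bs=0$ if $j=1$, and $\bs\le1/(2\lambda_2)$ if $j=2$. If $j\ge3$, then $\lambda_2=0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:overlap}}

Throughout this proof, $R:=\ip\ts w$.\\

\noindent\textbf{Part (a), large overlaps.} We show that for every $r_0\in(0,1)$ there is $\gamma>0$ such that
\begin{equation}\label{eq:far}
\PP\big(\mu_Z(|R|>r_0)\ge e^{-\gamma d}\big)\longrightarrow0 .
\end{equation}
Choose $\beta'\in(\beta,\bs)$, and extend $Z$ by hold-out samples to a dataset of size $\lfloor\beta'd\rfloor$. Call $w$ \emph{confirmed} if the average hold-out score of $w$ or of $-w$ is at least $\mathsf S(r_0)/2$. By Hoeffding's inequality, there is $\gamma>0$ such that the following hold for large $d$, conditionally on $Z$.
\begin{itemize}
\item Under $P_\varnothing$, each $w$ is confirmed with probability at most $2e^{-3\gamma d}$.
\item Under $P_{\ts}$, each $w$ with $|R|>r_0$ is confirmed with probability at least $1-e^{-3\gamma d}$.
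\end{itemize}
Let $\mathcal A$ be the event that the confirmed vectors have $\mu_Z$-mass at least $e^{-\gamma d}/2$. It depends only on the extended dataset. Markov's inequality gives $P_\varnothing(\mathcal A)\le4e^{-2\gamma d}$. By data processing and Lemma~\ref{lem:kl} at $\beta'$,
\[
P(\mathcal A)\log\frac1{P_\varnothing(\mathcal A)}-\log2\le\KL(P\|P_\varnothing)=o(d).
\]
Hence $P(\mathcal A)\to0$.

On the other hand, condition on any $(\ts,Z)$ in the event in \eqref{eq:far}. By Markov's inequality, with probability at least $1-2e^{-3\gamma d}$, at least half of the $\mu_Z$-mass of $\{|R|>r_0\}$ is confirmed. In that case $\mathcal A$ occurs. This proves \eqref{eq:far}.\\

\noindent\textbf{Part (a), small overlaps.} Since $0<\beta<\bs$, Lemma~\ref{lem:local} gives $\lambda_1=0$ and $\beta\lambda_2<1/2$. Choose $r_0$, and then $c_0\in(0,\gamma]$, such that
\[
\beta\Big(\lambda_2+\frac{r_0}{1-r_0}\Big)\le\frac12-2c_0 .
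\]
As $\lambda_k\le1$, we have $\Lambda(R)^\tau\le e^{(1/2-2c_0)dR^2}$ for $|R|\le r_0$. By \eqref{eq:second} and \eqref{eq:sphere},
\[
\E\int_{|R|\le r_0}e^{c_0dR^2}L_w\,d\pi(w)\le(2c_0)^{-1/2}.
\]
Also, $P(L<b)=\E_\varnothing[L\one_{L<b}]\le b$ for every $b>0$. The contribution of $\{|R|\le r_0\}$ to $M$ is therefore bounded in probability. The contribution of $\{|R|>r_0\}$ is at most $e^{c_0d}\mu_Z(|R|>r_0)$. By \eqref{eq:far}, this is at most $1$ with probability tending to one.\\

\noindent\textbf{Part (b).} Fix $\ts$. By rotation invariance, the law of $L$ does not depend on $\ts$. Thus $\E_{\ts}\log L=(\Phi+o(1))d$, where $\Phi:=\Phi(\beta)>0$.

Let $e_k(z):=\exp(-(Y_k-g(z))^2/(2\sigma^2))$. Adding sample $k$ to the other samples changes $\log L$ by
\[
\log\int e_k(\ip w{X_k})\,d\mu_{Z\setminus k}(w)-\log\E_{G'}e_k(G'),
\]
where $G'\sim N(0,1)$ is independent. Both logarithms are nonpositive. By Jensen's inequality, each is bounded in absolute value by the corresponding average of $(Y_k-g(\cdot))^2/(2\sigma^2)$. Since $X_k$ is independent of $\mu_{Z\setminus k}$, both have second moment at most $C(\E g(G)^4+\sigma^4)/\sigma^4$. The Efron--Stein inequality gives $\Var(\log L)=\mathcal O(d)$. Hence $L\ge e^{\Phi d/2}$ with probability tending to one.

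Choose $\rho\in(0,1)$ with $(1-\rho)^{-\beta}\le e^{\Phi/4}$. By \eqref{eq:second},
\[
\E_{\ts}\int_{|R|\le\rho}L_w\,d\pi(w)\le(1-\rho)^{-\tau}\le e^{\Phi d/4}.
\]
Therefore $\E_{\ts}\mu_Z(|R|\le\rho)\le o(1)+e^{-\Phi d/4}\to0$. \qed

\subsection{Proof of Lemma~\ref{lem:nlflat}}

Let $q:=c_1\sqrt d$, with $c_1\in(0,1]$ to be chosen, and take $d$ large enough that $q\ge1$. Fix $\psi$ with $\norm\psi\le1$. Put $F(\theta):=\E_\theta\psi-\E\psi$ and $A:=\{\norm F>\alpha\}$. Suppose, for a contradiction, that $\pi(A)>e^{-q}$. Define the vector-valued functions
\[
b:=\frac{\one_A}{\pi(A)}\frac F{\norm F},\qquad\bar b:=b-\int b\,d\pi .
\]
Then $\int\norm{\bar b}\,d\pi\le2$, and
\begin{equation}\label{eq:witness}
\alpha<\int\ip bF\,d\pi=\E\ip{\bar b(\ts)}{\psi(Z)} .
\end{equation}

\noindent\textbf{Truncation.} By Lemma~\ref{lem:overlap}(a), there is a constant $M_0$ such that $\cG:=\{M\le M_0\}$ has probability at least $1-\alpha/4$ for all large $d$. This event is invariant under simultaneous orthogonal transformations of $\ts$ and the covariates. Thus $\PP(\cG^c\mid\ts)\le\alpha/4$ for every $\ts$, and $\cG^c$ contributes at most $\alpha/2$ to \eqref{eq:witness}.

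Let $\theta'\sim\mu_Z$, so that $\ts$ and $\theta'$ are i.i.d.\ given $Z$. Let $\cG'$ be the event $\cG$ with $\theta'$ in place of $\ts$. By Cauchy--Schwarz,
\begin{equation}\label{eq:replica}
\frac{\alpha^2}4<\E\big\|\E[\bar b(\ts)\one_\cG\mid Z]\big\|^2=\E\big[\ip{\bar b(\ts)}{\bar b(\theta')}\one_\cG\one_{\cG'}\big].
\end{equation}

\noindent\textbf{Harmonic expansion.} Let $b_k$ be the degree-$k$ spherical harmonic component of $b$, and let $R:=\ip\ts{\theta'}$. The law of $(\ts,\theta')$ weighted by $\one_\cG\one_{\cG'}$ is orthogonally invariant. Given $R$, it is therefore uniform on the pairs with inner product $R$. By the Funk--Hecke formula, the right side of \eqref{eq:replica} equals
\[
\E\Big[\one_\cG\one_{\cG'}\sum_{k\ge1}\mathsf P_k(R)\norm{b_k}_{L^2}^2\Big],
\]
where $\mathsf P_k$ is the Gegenbauer polynomial of $\mathbb S^{d-1}$ normalized by $\mathsf P_k(1)=1$.

Let $W$ be one coordinate of an independent uniform point of $\mathbb S^{d-2}$. Laplace's formula states that $\mathsf P_k(R)=\E_W(R+\mathrm i\sqrt{1-R^2}\,W)^k$. Set $U:=\min\{1,|R|+|W|\}$. Then $|\mathsf P_k(R)|\le\E_WU^k$, and hence
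\begin{equation}\label{eq:harm}
\frac{\alpha^2}4<\E\Big[\one_\cG\sum_{k\ge1}U^k\norm{b_k}_{L^2}^2\Big].
\end{equation}

\noindent\textbf{Hypercontractivity.} For $x\in[0,1]$, consider the Poisson operator that multiplies degree-$k$ harmonics by $x^{k/2}$. It is a contraction from $L^{1+x}(\pi)$ to $L^2(\pi)$ \cite{Bec92}. It is a positive operator, so the same bound holds for vector-valued functions. Thus
\[
\sum_{k\ge0}x^k\norm{b_k}_{L^2}^2\le\norm b_{L^{1+x}}^2=\pi(A)^{-2x/(1+x)}\le e^{2qx}.
\]
If $qU\le1$, use $U^k\le qU\,q^{-k}$ for $k\ge1$, and take $x=1/q$. If $qU>1$, take $x=U$. In both cases,
\[
\sum_{k\ge1}U^k\norm{b_k}_{L^2}^2\le e^2qUe^{2qU}\le e^2c_1e^{3\sqrt d\,(|R|+|W|)}.
\]

By \eqref{eq:sphere}, $\E e^{3\sqrt d|W|}$ is bounded by a universal constant. Also, $3\sqrt d|R|\le c_0dR^2+9/(4c_0)$ and $\E[\one_\cG e^{c_0dR^2}]=\E[\one_\cG M]\le M_0$. So \eqref{eq:harm} gives
\[
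\alpha^2/4<Cc_1M_0e^{9/(4c_0)}.
\]
The constants $c_0$ and $M_0$ do not depend on $c_1$, $\psi$, or $d$. For $c_1$ small enough this is a contradiction, and hence $\pi(A)\le e^{-q}$. \qed

\subsection{From One-Bit Tests to Recovery}

\begin{lemma}\label{lem:bits}
Let $\eta:=1/(20(1+\kappa_0))$ and $1\le b_-<b_+$. Suppose that, for every $v$ with $d/2\le\norm v^2\le2d$, a client can compute a bit with the following property. With probability at least $1-\eta/2$, the bit is $0$ if $|\ip v\ts|\le b_-$, and it is $1$ if $|\ip v\ts|\ge b_+$.

Then $T=\lceil d\exp(Cb_+^2/\zeta^2)\rceil$ nonadaptive calls to any $(f,\kappa_0)$-robust rule give $\ip{\hat\theta}\ts^2\ge1-\zeta^2$. The failure probability is at most $T(e^{-\eta h/6}+2e^{-d/16})+e^{-d}$.
\end{lemma}

\begin{proof}
The server draws i.i.d.\ vectors $v_1,\dots,v_T\sim N(0,I_d)$ and aggregates the bits for each of them. It \emph{accepts} $v_t$ if the output exceeds $1/2$. It returns any unit vector $w$ such that $|\ip{v_t}w|>b_-$ for all accepted $v_t$.

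Each $v_t$ violates the norm condition with probability at most $2e^{-d/16}$. Suppose that it satisfies this condition and that $|\ip{v_t}\ts|\notin(b_-,b_+)$. By the Chernoff bound, at most an $\eta$ fraction of the honest bits are wrong, except with probability $e^{-\eta h/6}$. The output is then within $\eta+\sqrt{\kappa_0\eta}<1/2$ of the correct bit. On these events,
\[
|\ip{v_t}\ts|\ge b_+\ \Longrightarrow\ v_t\text{ is accepted}\ \Longrightarrow\ |\ip{v_t}\ts|>b_- .
\]
In particular, $\ts$ is a feasible output.

Now let $w$ be a unit vector with $\ip w\ts^2<1-\zeta^2$, and define
\[
B_w:=\{v:\ |\ip vw|\le b_-,\ |\ip v\ts|\ge b_+\}.
\]
Let $w^\perp$ be the unit vector along the component of $\ts$ orthogonal to $w$. Then $B_w$ contains all $v$ with $|\ip vw|\le b_-$ and $|\ip v{w^\perp}|\ge2b_+/\zeta$. Its Gaussian measure is therefore at least $p_0:=\exp(-C'b_+^2/\zeta^2)$.

Each $B_w$ is the intersection of two half-spaces and a fixed set, so these sets have VC dimension $\mathcal O(d)$. By the $\epsilon$-net theorem \cite{BEHW89}, $\mathcal O(dp_0^{-1}\log(2/p_0))$ independent draws hit all of them with probability at least $1-e^{-d}$. A draw in $B_w$ is accepted and makes $w$ infeasible.
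\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\noindent\textbf{Part (a).} All the rules considered have $\nu\ge\varepsilon_0^2$. Apply Lemma~\ref{lem:nlflat} with $\alpha=10^{-4}\varepsilon_0^2$, and take $c=c_1/2$. For large $d$, we have $q=\log(24T/(\varepsilon\delta))\le c_1\sqrt d$. The assumption on $n$ gives $h\ge Cq/\nu$. By Lemma~\ref{lem:blind}, with probability at least $1-\delta$, the estimate equals a unit vector $\tilde\theta$ independent of $\ts$. Since $\E\ip{\tilde\theta}\ts^2=1/d$, the claim follows.\\

\noindent\textbf{Part (b).} Each client draws $\theta'$ from its own posterior. On query $v$, it sends $\one\{|\ip v{\theta'}|>2b\}$, where $b:=\sqrt{12/\eta}$ and $\eta$ is as in Lemma~\ref{lem:bits}.

Write $\theta'=R\ts+\xi$ with $\xi\perp\ts$. The law of $\xi$ is invariant under the orthogonal maps that fix $\ts$. For $d\ge3$ and $\norm v^2\le2d$, this gives $\E\ip v\xi^2\le\norm v^2/(d-1)\le3$. By Chebyshev's inequality and Lemma~\ref{lem:overlap}(b), for large $d$ we have
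\[
|\ip v\xi|\le b\quad\text{and}\quad|R|>\rho
\]
with probability at least $1-\eta/2$. Lemma~\ref{lem:bits} therefore applies with the constants $b_-=b$ and $b_+=4b/\rho$. It uses $T=\mathcal O(d)$ calls, and its failure probability tends to zero when $n\ge C\log d$.\\

\noindent\textbf{Part (c).} Let $\gamma:=\E|\phi_2(Y)|$, which is positive because $\lambda_2>0$. On query $v$, a client computes
\[
\frac1\tau\sum_{k=1}^\tau\operatorname{sign}(\phi_2(Y_k))\,H_2\big(\ip v{X_k}/\norm v\big).
\]
This statistic has mean $\gamma\ip v\ts^2/\norm v^2$ and variance at most $1/\tau$. Set $b_-:=bd^{1/4}$ and $b_+:=4bd^{1/4}$. For $d/2\le\norm v^2\le2d$, the mean is at most $2\gamma b^2/\sqrt d$ if $|\ip v\ts|\le b_-$. It is at least $8\gamma b^2/\sqrt d$ if $|\ip v\ts|\ge b_+$.

The client compares the statistic with $5\gamma b^2/\sqrt d$. Its error probability is at most $d/(9\gamma^2b^4\tau)$, which is below $\eta/2$ for a large constant $b$. Lemma~\ref{lem:bits} gives $T\le e^{C\sqrt d}$, with vanishing failure probability when $n$ is a large enough multiple of $\sqrt d$. \qed

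\subsection{Proofs of Corollary~\ref{cor:even} and Proposition~\ref{prop:free}}

\begin{proof}[Proof of Corollary~\ref{cor:even}]
For even $g$, we have $\lambda_k=0$ for odd $k$, so $\Lambda(R)\le(1-R^2)^{-1}$. The inner product $R$ of two independent uniform unit vectors has density at most $C\sqrt d\,(1-R^2)^{(d-3)/2}$. For $\tau\le(d-3)/2$, Jensen's inequality and \eqref{eq:second} give
\[
\KL(P\|P_\varnothing)\le\log\E_\varnothing L^2=\log\E\Lambda(R)^\tau\le\log(C\sqrt d).
\]
By Lemma~\ref{lem:kl}, $\bs\ge1/2$.

For $g(z)=z^2$, the coefficient $\lambda_2$ is at least the squared correlation between $Y$ and $H_2(G)$, which is $2/(2+\sigma^2)$. Lemma~\ref{lem:local} gives $\bs\le(2+\sigma^2)/4$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:free}]
By continuity of $\mathsf S$, there is a net of $\mathbb S^{d-1}$ of size $e^{\mathcal O(d)}$ that, for every $\ts$, contains a point $w$ with $\mathsf S(\ip\ts w)\ge(1-\zeta^2/4)\mathsf S(1)$. For each net point $w$, the server computes the average score $s_i(w)$ on the samples reported by client $i$. It combines these $n$ numbers using the rule in \eqref{eq:exist}, with $\kappa=4\varepsilon_1/(1-\varepsilon_1)$. It returns the net point with the largest result.

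For an honest client, $(s_i(w)-\mathsf S(\ip\ts w))^2$ lies in $[0,64]$ and has mean at most $16/\tau$. Suppose that $h\ge C\tau^2d$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$, its average over $\cH$ is at most $17/\tau$ at every net point. By Definition~\ref{def:robust} and Cauchy--Schwarz, every combined score then has error at most $\sqrt{17(1+\kappa)/\tau}$. This is at most $\zeta^2\mathsf S(1)/8$ for a large constant $\tau$.

The maximizer therefore satisfies $\mathsf S(\ip\ts{\hat\theta})\ge(1-\zeta^2/2)\mathsf S(1)$. Since $\mathsf S(R)\le|R|\,\mathsf S(1)$, we obtain $|\ip\ts{\hat\theta}|\ge1-\zeta^2/2$, and hence $\ip\ts{\hat\theta}^2\ge1-\zeta^2$.
\end{proof}

\end{document}
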